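# Which Learning Curves Can Probability Matching Produce?

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability matching, or Thompson sampling, has been proposed as a way to fine-tune an offline policy without a sudden drop in performance. We determine, up to logarithmic factors, which learning curves it can have in a stationary environment with a correct prior. The total variation of its per-round Bayesian regret is at most four times the entropy of the optimal action. Conversely, every curve of length $T$ and total variation $V$ occurs, to accuracy $1/T$, with entropy $O((1+V)\log^4T)$. A bounded information ratio limits the number of drops but hardly limits their timing. With information ratio at most 2 under every prior and entropy $O(\log^4T)$, Thompson sampling can, with high probability, earn the maximal reward for $T-1$ rounds and nothing in round $T$. With bounded information ratio and entropy, its worst-case last-iterate regret therefore decays only polylogarithmically. The construction makes the posterior simulate a distributed counter that keeps exact time.

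## 1 Introduction

Offline-to-online reinforcement learning (RL) starts from logged data and continues with online interaction. A method for this setting is judged by its whole learning curve, since a temporary collapse can be unacceptable even if the agent recovers. Hu et al. (2024) argue that optimism risks such a collapse and that pessimism learns too slowly. They recommend Thompson sampling (TS), and support it with an analysis that compares regret with information gain.

The usual form of that comparison is the information ratio of Russo and Van Roy (2016). Together with the entropy of the optimal action, it bounds the area under the regret curve. One might expect it to control the shape as well. The environment is stationary, TS has no schedule, and its action probabilities form a martingale, so nothing seems able to single out a late round. This suggests the following question:

> *Which learning curves can a probability-matching agent have, and how much prior uncertainty does each curve require?*

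The answer is governed by total variation. Every rise or fall of the curve costs entropy, but placing it at round $T$ costs only a power of $\log T$.

The obvious constructions miss the second fact. A chain of secret keys, one revealed per round, delays a drop to round $T$ but uses entropy of order at least $T$. A chain of $k$ random waiting times is cheap, but it spreads the drop over about $T/\sqrt k$ rounds, so the drop almost vanishes from the expected curve. We instead store the time in the *false hypotheses*. Each holds a small part of a counter, and they communicate through the samples that TS draws.

We make three contributions:

1. We bound the total variation of the learning curve by the entropy left after the offline data, for arbitrary priors and feedback.
2. We prove a converse, up to logarithmic factors, for every curve.
3. We show that a constant information ratio permits complete drops at prescribed late rounds, and so gives no polynomial last-iterate rate.

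### 1.1 Related Works

**Offline-to-Online RL.** Hu et al. (2024) claim both offline and online guarantees for TS. They define the information ratio through confidence intervals, following Lu and Van Roy (2019). Section 3.2 shows that this choice of definition matters for performance drops. Chen (2026) proves cumulative offline-to-online bounds for information-directed sampling from a ratio of the Russo–Van Roy type.

**Bayesian RL and Information-Theoretic Analysis.** The bounds of Russo and Van Roy (2014, 2016) concern cumulative regret. So do the first-order bounds of Bubeck and Sellke (2020) and the minimax bounds of Goo and Hong (2026) under correlated priors. Liu et al. (2024) separate cumulative from last-iterate guarantees in the frequentist setting, with a lower bound of about $t^{-1/4}$ for an optimistic algorithm. Our separation holds for exact TS after averaging over the prior, and it excludes every power of $t$.

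**Shapes of Learning Curves.** The closest result is due to Sellke and Slivkins (2021, Lemma 4.6). It implies that the expected reward of TS is monotone for Bernoulli arms with independent priors. Sellke (2023) shows that a related property, persistence of incentive compatibility, fails under correlated priors. In supervised learning, Loog and Viering (2022) survey non-monotone curves, and Chen et al. (2021) realize prescribed patterns of ascents and descents as the model dimension grows. We know of no earlier characterization for TS.

## 2 Preliminaries

### 2.1 Episodic Learning

An *environment* consists of a parameter $\theta\in\Theta$ with a prior, a countable action set $\mathcal A$, and a feedback kernel $K(\cdot\mid a,\theta)$. In round $t$ the agent plays $a_t$ and observes a fresh sample $z_t\sim K(\cdot\mid a_t,\theta)$. The kernel depends on neither $t$ nor the history. The feedback includes a reward in $[0,1]$ with mean $\mu_\theta(a)$. We fix a maximizer $a^*(\theta)$ and write $A^*=a^*(\theta)$.

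This covers finite episodic MDPs, with policies as actions, trajectories as feedback and normalized returns as rewards. Our examples have one decision per episode, followed by an observed terminal state.

An offline dataset $\mathcal D$ is any random variable jointly distributed with $\theta$. It is empty unless mentioned. Let $\mathcal F_t$ be generated by $\mathcal D$ and the first $t$ rounds. TS draws $a_t$ from $\mathbb P(A^*\in\cdot\mid\mathcal F_{t-1})$ with fresh randomness. Its *learning curve* is
$$r_t=\mathbb E[\mu_\theta(A^*)-\mu_\theta(a_t)].$$
With $m_t(a)=\mathbb E[\mu_\theta(a)\mid\mathcal F_t]$, probability matching gives
$$r_t=\mathbb E[\mu_\theta(A^*)-m_{t-1}(A^*)].\tag{1}$$

For $\rho\in[0,1]^T$, put $V(\rho)=\sum_{t<T}|\rho_{t+1}-\rho_t|$. We write $H$ for entropy and $I$ for mutual information. Logarithms are natural, and $c,C$ denote positive absolute constants.

### 2.2 Information Ratio

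For a distribution $\nu$ on $\Theta$, let $r(\nu)$ be the expected regret of one round of TS with prior $\nu$, and let $g(\nu)=I(A^*;(a_1,z_1))$. The information ratio of Russo and Van Roy is $r(\nu)^2/g(\nu)$.

**Definition 2.1.** An environment is *informative* if $r(\nu)\le2g(\nu)$ for every distribution $\nu$ on $\Theta$.

Since $r(\nu)\le1$, an informative environment has information ratio at most 2 under every prior and posterior. The chain rule also bounds its regret over an infinite horizon:
$$\sum_{t\ge1}r_t\le2H(A^*).\tag{2}$$

## 3 Theoretical Analysis

### 3.1 Characterization of Learning Curves

Our first result limits all the drops and recoveries of TS together.

**Theorem 3.1.** *In every environment and for every offline dataset,*
$$\sum_{t\ge1}|r_{t+1}-r_t|\le4H(A^*\mid\mathcal D).$$

*Proof.* See Appendix C.1.

For example, with $n$ arms and any correlated prior, the decreases in expected reward add up to at most $4\log n$ over all time. The next theorem shows that there is essentially no other constraint.

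**Theorem 3.2.** *Let $T\ge2$, $\varepsilon\in(0,1/2]$ and $\rho\in[0,1]^T$.*

*(a) There is a finite environment with $\max_{t\le T}|r_t-\rho_t|\le\varepsilon$ and*
$$H(A^*)\le C\,(1+V(\rho))\log^4(T/\varepsilon).$$

*(b) There is a finite informative environment with $\max_{t\le T}|r_t-\rho_t|\le\varepsilon$ and*
$$H(A^*)\le C\Big(1+\sum_{t\le T}\rho_t\Big)\log^4(T/\varepsilon).$$

*Proof.* See Appendix C.4.

Let $H_{\min}(\rho)$ be the infimum of $H(A^*)$ over environments whose curve is within $1/T$ of $\rho$ at each round. Theorems 3.1 and 3.2(a) give
$$\frac{V(\rho)-2}{4}\ \le\ H_{\min}(\rho)\ \le\ C\,(1+V(\rho))\log^4T .$$
In the same way, part (b) is a converse to (2). Up to logarithmic factors, informativeness restricts only the area under the curve.

### 3.2 Performance Drops under a Bounded Information Ratio

The drops can be prescribed with high probability as well as in expectation.

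**Theorem 3.3.** *Let $T\ge2$, $\varepsilon\in(0,1/2]$ and $S\subseteq[T]$. There is a finite informative environment with a uniform prior, unique optimal actions, optimal reward 1, and*
$$\log|\Theta|=\log|\mathcal A|\le C(|S|+1)\log^4(T/\varepsilon),$$
*such that, with probability at least $1-\varepsilon$, TS earns 0 in every round of $S$ and 1 in every other round of $[T]$.*

*Proof.* Take $f=\mathbf 1_S$ in Proposition 4.2 below.

For an offline-to-online reading, take $S=\{N+1\}$ and regard the first $N$ rounds as the dataset. Each logged action has the same marginal law as $A^*$. With high probability every logged reward is maximal, yet the first online episode earns nothing. The drop is avoidable: repeating the first logged action earns at least $1-\varepsilon$ in expectation.

**Corollary 3.4.** *Let $\bar r(t,h)$ be the supremum of $r_t$ over informative environments with $H(A^*)\le h$. For $t\ge3$ and $h\ge1$,*
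$$c\min\Big\{1,\frac h{\log^4t}\Big\}\le\bar r(t,h)\le\frac{Ch}{\log t}.$$
*Moreover, there is a single countable informative environment with $H(A^*)\le1$ and $\limsup_t r_t\log^5t=\infty$.*

*Proof.* See Appendix C.5.

The upper bound does not use informativeness. So this assumption, which makes total regret finite, improves the worst-case last-iterate rate by a factor of at most $O(\log^3t)$.

**Remark 3.5 (The two information ratios).** Hu et al. (2024) require that in each round $s$, with probability $1-\delta/2$,
$$|\mu_\theta(a)-m_{s-1}(a)|\le\tfrac\Gamma2\sqrt{I_s(a)}\quad\text{for all }a,$$
where $I_s(a)$ is the information about $\theta$ gained by playing $a$. The usual confidence-bound argument then excludes late drops. For $s\le t$, the variables $a_s,a_t,A^*$ have the same law given $\mathcal F_{s-1}$, so
$$r_t=\mathbb E[(\mu_\theta-m_{s-1})(A^*)]-\mathbb E[(\mu_\theta-m_{s-1})(a_t)]\le\Gamma\,\mathbb E\sqrt{I_s(a_s)}+\delta .$$
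Averaging over $s$ and using the chain rule gives $r_t\le\Gamma\sqrt{H(\theta)/t}+\delta$. Our examples therefore have a large ratio in this pointwise sense, and they do not contradict that paper. They show that its definition cannot be replaced by that of Russo and Van Roy.

| Assumption | Average regret up to $t$ | Worst-case regret at round $t$ |
|---|---|---|
| $H(A^*)\le1$ | $O(1/\log t)$ | $O(1/\log t)$ |
| $H(A^*)\le1$, informative | $\le2/t$ | $\Omega(1/\log^4t)$ |
| $H(\theta)\le1$, pointwise ratio $\Gamma$ | $\le\Gamma/\sqrt t+\delta$ | $\le\Gamma/\sqrt t+\delta$ |

*Table 1. Average and last-iterate regret of TS.*

## 4 Construction

There are two obstacles. The environment has no memory, so it can learn about the past only by comparing the action with $\theta$. It must also measure $T$ rounds exactly while revealing only polylogarithmically many bits. We first solve a counting problem in an abstract model, and then make TS simulate that model.

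**Diary Systems.** A *diary system* consists of a finite set $\mathcal C$ of cells, a finite alphabet $\mathcal X$, and a rule
$$\Phi:\mathcal C\times\mathcal C\times2^{\mathcal X\times\mathcal X}\to\mathcal X\cup\{\bot\}.$$
In round $t$, a cell $J_t$ is drawn uniformly and independently. Every cell $i$ receives a *view* $W_t(i)$ and writes an entry $x_t(i)$:
$$W_t(i)=\{(x_s(i),x_s(J_t)):s<t,\ x_s(i)\ne\bot,\ x_s(J_t)\ne\bot\},$$
$$x_t(i)=\Phi(i,J_t,W_t(i)).$$
The symbol $\bot$ means that nothing is written. Thus a cell sees its own entries and those of the sampled cell, but only from rounds in which both wrote. It is never told $t$.

**Lemma 4.1 (Exact clock).** *Let $T\ge2$, $\delta\in(0,1/2]$ and $S\subseteq[T]$. There are an integer $M\le C(|S|+1)\log^3(T/\delta)$ and a diary system with $|\mathcal C|\le4T^2$, $|\mathcal X|\le3(T+2)^5$ and distinct symbols $\langle1\rangle,\dots,\langle T\rangle\in\mathcal X$, such that with probability at least $1-\delta$:*

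1. *in the first $T$ rounds, each cell writes at most $M$ entries, all distinct;*
2. *for each $\tau\in S$, every cell writes $\langle\tau\rangle$ in round $\tau$.*

*Proof.* See Appendices A and C.2.

The protocol adapts two ideas from distributed computing: phases driven by random interactions (Angluin et al., 2008) and countdown in geometrically shrinking stages (Cormode et al., 2011).

**The Environment.** Fix a function $f:[T]\to\{0,1\}$ with $f(t)=f(t+1)$ for all $t\in[T-1]\setminus S$, and set $f(T+1)=0$. Take the system of Lemma 4.1 with $\delta=\varepsilon/(9T^2)$. Let $q$ be the least power of two with $q\ge(|\mathcal X|^2+1)/\delta$, and identify $\mathcal X$ with a subset of the field $\mathbb F_q$. Put
$$\Theta=\mathcal A=\mathcal C\times\{\text{polynomials over }\mathbb F_q\text{ of degree at most }M\},$$
with the uniform prior. For $\theta=(i,P)$ and $a=(j,\hat P)$, define
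$$\begin{aligned}
W(a,\theta)&=\{(x,x')\in\mathcal X^2:P(x)=\hat P(x')\},\\
\ell=\ell(a,\theta)&=\max\big(\{0\}\cup\{\tau\in S:P(\langle\tau\rangle)=\hat P(\langle\tau\rangle)\}\big),\\
x=x(a,\theta)&=\begin{cases}\langle\ell+1\rangle&\text{if }\ell+1\in S,\\ \Phi(i,j,W(a,\theta))&\text{otherwise.}\end{cases}
\end{aligned}$$
The feedback has two distinguishable forms.

- With probability $\delta$, the environment reveals $\theta$ and pays $\mathbf 1\{a=\theta\}$.
- Otherwise it pays $1-f(\ell+1)\mathbf 1\{a\ne\theta\}$ and shows $(\ell,Y)$. Here $Y=P(x)$ if $x\ne\bot$, and $Y$ is a fresh uniform element of $\mathbb F_q$ if $x=\bot$.

Under $\theta$, the action $\theta$ earns 1 and every other action has mean reward at most $1-\delta$. Hence $A^*=\theta$.

The idea is as follows. As in secret sharing (Shamir, 1979), any $M+1$ values of a random polynomial of degree at most $M$ are independent and uniform. So $Y$ says nothing about which cell is the true one. The agent must update every cell, reasoning that if cell $i$ is true, then its polynomial takes the value $Y$ at $x_t(i)$. Two cells that write in the same round acquire a common value, which the environment later detects through $W(a,\theta)$. The posterior holds all the diaries, while $\theta$ contains only one.

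**Proposition 4.2.** *This environment has $\log|\Theta|\le C(|S|+1)\log^4(T/\varepsilon)$. With probability at least $1-\varepsilon$, TS earns $1-f(t)$ in every round $t\le T$. If $f$ vanishes outside $S$, the environment is informative.*

*Proof.* See Appendix C.3.

## 5 Conclusion

Up to logarithmic factors, the entropy needed to produce a learning curve of TS is the total variation of that curve. A constant information ratio does not prevent late drops, so a guarantee against them needs more structure, such as pointwise confidence bounds.

Two questions remain. The exponent of the logarithm in Corollary 3.4 lies between 1 and 4, and we have not determined it. Our examples also use rich observations, and we do not know whether comparable late drops occur with a bounded information ratio when the only feedback is a Bernoulli or Gaussian reward.

## A Algorithm Details

This appendix specifies the diary system of Lemma 4.1. Let
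$$m=\lceil\log_2T\rceil,\qquad R=\lceil32\log(6T^3/\delta)\rceil.$$
A cell is a pair of $m$-bit strings, its *address* and its *coin*. It lies *under* a string $v$ if its address begins with $v$. Round $t$ is a *$d$-tick* if the coin of $J_t$ begins with $d+1$ zeros.

There are three kinds of entries: time stamps $\langle t\rangle$, control entries $[b,D,d,k]$, and count entries $(b,d,n,\beta,\sigma)$. Each field lies in $\{0,\dots,T\}$ or is blank. This gives the stated bounds on $|\mathcal C|$ and $|\mathcal X|$. The *label* of a count entry is $(b,d)$.

Time stamps and control entries are *broadcasts*. All cells write them together, so they appear in every later view. Their chronological order is recovered by sorting on the first field, then on decreasing $d$, then on increasing $k$. Every cell can therefore identify the latest broadcast.

The system passes time in *sweeps*. A sweep of depth $D$ is announced in some round $b$ and then runs through phases $d=D,\dots,0$. Phase $d$ ends at its $R$-th $d$-tick, and its rounds that are not $d$-ticks are *ordinary*.

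For a string $v$ of length $d\le D$, let $N_v$ count the ordinary rounds of phases $D,\dots,d$ in which the sampled cell lies under $v$. Put $N_v=0$ if $v$ has length $D+1$. Then
$$N_v=N_{v0}+N_{v1}+\#\{\text{ordinary rounds of phase }d\text{ with }J_t\text{ under }v\}.\tag{3}$$

**Algorithm 1 (The rule $\Phi$ for cell $i$).**

1. **The latest broadcast is a time stamp, or there is none.** Let $t$ be one more than that stamp, or $t=1$ if there is none. Let the *target* $\tau$ be the least element of $S\cup\{T+1\}$ with $\tau\ge t$, and put $\Delta=\tau-t-1$.
   - If $\Delta<8R$, write $\langle t\rangle$.
   - Otherwise write $[t,D,D,0]$, where $D$ is the largest integer with $8R2^D\le\Delta$.
2. **The latest broadcast is $[b,D,d,k]$ and the round is a $d$-tick.**
   - If $k+1<R$, write $[b,D,d,k+1]$.
   - If $k+1=R$ and $d>0$, write $[b,D,d-1,0]$.
   - If $k+1=R$ and $d=0$, write $\langle b+(D+1)R+\mathrm{total}_i(b,0)\rangle$.
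3. **The latest broadcast is $[b,D,d,k]$ and the round is not a $d$-tick.** Let $v$ be the first $d$ address bits of $J_t$, and let $\beta$ be the next bit. If $i$ is not under $v$, write nothing. Otherwise write $(b,d,n,\beta,\sigma)$. Here $n$ is one more than the number of $i$'s visible entries labelled $(b,d)$, and $\sigma$ is given by the first case that applies:
   - (a) if $d=D$, then $\sigma=0$;
   - (b) if $i$ is under $v\beta$, then $\sigma=\mathrm{total}_i(b,d+1)$;
   - (c) if the view shows an entry of $J_t$ with label $(b,d)$ and bit $\beta$, copy its last field;
   - (d) otherwise $\sigma$ is blank.

The quantity $\mathrm{total}_i(b,d)$ is computed from $i$'s visible entries labelled $(b,d)$. It is their number plus $\sigma_0+\sigma_1$, where $\sigma_\beta$ is the common non-blank last field of those with bit $\beta$. If on some view an instruction is undefined, is ambiguous, or leaves the alphabet, then $\Phi=\bot$.

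## B Additional Propositions

Call an environment *matched* if $\mathcal A=\Theta$ and, under each $\theta$, the unique optimal action is $\theta$, with mean reward 1.

Take countably many matched environments $E_u$ on disjoint sets, probability weights $w_u$, and a number $\gamma\in[0,1)$. Their *union* draws $u$ from $w$ and then $\theta$ from the prior of $E_u$. Its feedback always includes $u$. An action of $E_u$ also receives the feedback of $E_u$. Any other action receives an independent Bernoulli($\gamma$) reward.

**Proposition B.1.** *The union is matched and has entropy $H(w)+\sum_uw_uH_u$, where $H_u$ is the prior entropy of $E_u$. Conditionally on $\theta$ lying in $E_u$ and $a_1$ lying outside it, rounds $2,3,\dots$ form a run of TS in $E_u$. If every $E_u$ is informative, so is the union.*

*Proof.* The first sentence follows from the definition and the chain rule. For the second, $a_1$ is independent of $\theta$ and its feedback reveals only $u$. So the posterior after round 1 is the prior of $E_u$.

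For the third, let $\nu$ give mass $p_u$ to $E_u$, with conditional law $\nu_u$. The chain rule and the definition of the rewards give
$$g(\nu)=H(p)+\sum_up_u^2\,g(\nu_u),\qquad r(\nu)\le1-\sum_up_u^2+\sum_up_u^2\,r(\nu_u).$$
Lemma D.1 now yields $r(\nu)\le2g(\nu)$. ∎

**Proposition B.2.** *In every environment, $r_t\le4H(A^*)/\log t+3t^{-1/12}$ for $t\ge2$.*

*Proof.* Let $B=\{a:\mathbb P(A^*=a)\ge t^{-1/4}\}$. Then $|B|\le t^{1/4}$. Markov's inequality, applied to the negative log-probability of $A^*$, gives $\mathbb P(A^*\notin B)\le4H(A^*)/\log t$.

Let $n_s(a)$ count the plays of $a$ before round $s$, and put $k=\lceil t^{2/3}\rceil$. By probability matching,
$$t\,\mathbb P(A^*=a,\,n_t(a)<k)\le\sum_{s\le t}\mathbb P(A^*=a,\,n_s(a)<k)=\sum_{s\le t}\mathbb P(a_s=a,\,n_s(a)<k)\le k.$$
Generate the feedback of each action in advance, independently given $\theta$. The average of the first $k$ rewards of $a$ has mean squared error at most $1/(4k)$. On $\{n_t(a)\ge k\}$ this average has been observed, and the posterior mean does at least as well. Hence
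$$\mathbb E\big[\mathbf 1\{n_t(a)\ge k\}\,|\mu_\theta(a)-m_{t-1}(a)|\big]\le\frac1{2\sqrt k}.$$
So each event $\{A^*=a\}$ with $a\in B$ contributes at most $k/t+1/(2\sqrt k)\le3t^{-1/3}$ to (1). ∎

## C Missing Proofs

### C.1 Proof of Theorem 3.1

We combine the concavity method of Burkholder (1984) with an entropy bound on selection bias, as in Russo and Zou (2016).

Let $s_t\in\{-1,1\}$ be the sign of $r_t-r_{t+1}$, and define
$$X_n(a)=\sum_{t\le n}s_t\big(m_t(a)-m_{t-1}(a)\big).$$
By (1), $\sum_{t\le n}|r_t-r_{t+1}|=\mathbb E X_n(A^*)$. From now on, all expectations are conditional on a value of $\mathcal D$.

Let $\psi(x)=1-\frac23(x-\frac12)^2$. On $[0,1]$ we have $\frac56\le\psi\le1$, $|\psi'|\le\frac23$ and $\psi''=-\frac43$. Hence, for $s=\pm1$,
$$\big(e^{2sx/3}\psi(x)\big)''\le e^{2sx/3}\Big(\frac49+\frac89-\frac43\Big)=0.$$
Since $m_t(a)$ is a martingale in $[0,1]$, Jensen's inequality shows that $e^{2X_t(a)/3}\psi(m_t(a))$ is a supermartingale. The same holds with $-X_t(a)$ in place of $X_t(a)$. Therefore $\mathbb E\,e^{\pm2X_n(a)/3}\le6/5$.

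Let $B$ be an event of probability $p\le1/2$. Jensen's inequality conditionally on $B$ gives
$$\big|\mathbb E[X_n(a)\mathbf 1_B]\big|\le\tfrac32\,p\log\frac6{5p}\le2p\log\frac1p,\tag{4}$$
where we used $\log(6/5)\le\frac13\log2$.

Write $p_a=\mathbb P(A^*=a)$ and let $a_0$ maximize $p_a$. Then $p_a\le1/2$ for every $a\ne a_0$. Since $\mathbb EX_n(a_0)=0$, inequality (4) gives
$$\mathbb EX_n(A^*)=\sum_{a\ne a_0}\mathbb E\big[\mathbf 1\{A^*=a\}\big(X_n(a)-X_n(a_0)\big)\big]\le4\sum_ap_a\log\frac1{p_a}.$$
Average over $\mathcal D$ and let $n\to\infty$. ∎

### C.2 Proof of Lemma 4.1

**The good event.** Extend $(J_t)$ to an infinite sequence. For $s\in[T]$ and $0\le d<m$, consider the *short window* of $R2^d$ rounds and the *long window* of $4R2^d$ rounds, both starting at $s$. We require the following for all $s$ and $d$.

- **(G1)** The short window has fewer than $R$ $d$-ticks, and the long window has at least $R$.
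- **(G2)** For each string $w$ of length $d+1$, the short window has at least two rounds that are not $d$-ticks and have $J_t$ under $w$.
- **(G3)** For each string $v$ of length $d$, the long window has at most $8R$ rounds with $J_t$ under $v$.

These four counts are binomial, with means $R/2$, $2R$, at least $R/4$, and $4R$. A binomial variable $Z$ with mean $\lambda$ satisfies the Chernoff bounds
$$\mathbb P(Z\ge2\lambda)\le e^{-\lambda/3},\qquad\mathbb P(Z\le\lambda/2)\le e^{-\lambda/8}.$$
So each requirement fails with probability at most $e^{-R/32}$. There are at most $3Tm2^m\le6T^3$ requirements, so all hold with probability at least $1-\delta$. Assume that they do.

We show by induction that each time stamp equals the round in which it is written. Step 1 preserves this property. It remains to consider a sweep announced at the correct round $b$, with target $\tau$ and $\Delta=\tau-b-1$.

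**Length of a sweep.** Since $8R2^D\le T$, we have $D<m$. Apply (G1) to the phases in turn. Phase $d$ contains the short window starting at its first round and is contained in the long one. The phases together therefore last more than $R2^D>\Delta/16$ rounds and fewer than $8R2^D\le\Delta$ rounds. In particular, the sweep ends before round $\tau$.

**Correctness of the count.** We claim that after phase $d$, for every $v$ of length $d$, each cell $i$ under $v$ computes $\mathrm{total}_i(b,d)=N_v$ whenever the sampled cell is also under $v$. We use downward induction on $d$.

All cells under $v$ write entries labelled $(b,d)$ in exactly the same rounds, namely the ordinary rounds of phase $d$ with $J_t$ under $v$. So whenever the sampled cell is under $v$, cell $i$ sees all such entries written so far by itself and by the sampled cell. In particular, its field $n$ takes the values $1,2,\dots$ in order.

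By (3), it suffices to show that for each $\beta$, cell $i$ writes at least one non-blank $\sigma$ with bit $\beta$, and that every such value is $N_{v\beta}$.

- If $d=D$, case (a) gives the right value, and (G2) supplies a round in which it is written.
- If $d<D$ and $i$ is under $v\beta$, case (b) gives $N_{v\beta}$ by induction, and (G2) again supplies a round.
- If $d<D$ and $i$ is under $v$ but not under $v\beta$, consider the ordinary rounds of phase $d$ with $J_t$ under $v\beta$. In the first, $i$ writes a blank while all cells under $v\beta$ write $N_{v\beta}$. In each later one, $i$ copies that value by case (c). There is a later one by (G2).

This proves the claim. Every cell lies under the empty string, so at the last tick all cells compute $N_\emptyset$, the number of ordinary rounds in the sweep. The phases contain $(D+1)R$ other rounds. The closing time stamp is therefore correct.

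**Conclusion.** Every sweep ends before its target. So each round $\tau\in S$ is handled by Step 1 with $\Delta=-1$, and all cells write $\langle\tau\rangle$.

The entries of a cell are distinct. Time stamps differ in $t$, control entries in $(b,d,k)$, and count entries in $(b,d,n)$.

By (G3), a cell writes at most $1+(D+1)(R+8R)\le10mR$ entries in a sweep. Each sweep reduces $\Delta$ to at most $15\Delta/16$, so there are at most $1+16\log T$ sweeps per target. Step 1 writes at most $8R+1$ time stamps per target. Each cell thus writes at most
$$(|S|+1)\big(8R+1+10mR(1+16\log T)\big)\le C(|S|+1)\log^3(T/\delta)$$
entries. ∎

### C.3 Proof of Proposition 4.2

The size bound follows from $\log|\Theta|=\log|\mathcal C|+(M+1)\log q$ and $\log q\le C\log(T/\varepsilon)$.

**Step 1: An ideal process.** We define a law $\mathbb Q$ under which the environment may use the history. Draw $\theta=(i^*,P)$ uniformly. In round $t$, draw $a_t=(J_t,\hat P_t)$ from the $\mathbb Q$-posterior of $\theta$, with fresh randomness.

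Run the diary system on $J_1,\dots,J_t$. *Retain* an entry if it differs from all earlier entries of its cell and that cell has fewer than $M$ retained entries so far. Let $Y_t=P(x_t(i^*))$ if $i^*$ writes a retained entry in round $t$, and let $Y_t$ be fresh and uniform otherwise. The feedback is $(\ell_t,Y_t)$ with reward $1-f(t)$, where
$$\ell_t=\max\big(\{0\}\cup(S\cap[t-1])\big).$$
Both $\ell_t$ and the reward are deterministic.

Let $\mathcal P_t(i)$ be the set of polynomials of degree at most $M$ that take the value $Y_s$ at $x_s(i)$ for every retained entry of $i$ with $s\le t$. These are at most $M$ constraints at distinct points. So $|\mathcal P_t(i)|\ge q$, and a uniform element of $\mathcal P_t(i)$ has a uniform value at any other point.

We claim that, given the first $t$ rounds, $i^*$ is uniform, and that given also $i^*=i$, the polynomial $P$ is uniform on $\mathcal P_t(i)$. This holds for $t=0$. Assume it for $t-1$. The action $a_t$ is conditionally independent of $\theta$. Given the past, $a_t$ and $i^*=i$, the value $Y_t$ is uniform, whether or not $i$ writes a retained entry. Every cell therefore has likelihood $1/q$, and Bayes' rule proves the claim.

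It follows that $i^*,J_1,Y_1,J_2,Y_2,\dots$ are independent and uniform under $\mathbb Q$. In particular, Lemma 4.1 applies to $(J_t)$.

**Step 2: The environment recovers the view.** Condition on $i^*$ and $J_1,\dots,J_t$. Given also $Y_1,\dots,Y_{t-1}$, the polynomials $P$ and $\hat P_t$ are independent and uniform on $\mathcal P_{t-1}(i^*)$ and $\mathcal P_{t-1}(J_t)$. Fix $(x,x')\in\mathcal X^2$.

- Suppose $x$ is not an earlier retained entry of $i^*$, or $x'$ is not one of $J_t$. Then $P(x)=\hat P_t(x')$ with probability $1/q$.
- Otherwise $x=x_s(i^*)$ and $x'=x_{s'}(J_t)$ are retained entries with $s,s'<t$. Equality then means $Y_s=Y_{s'}$. This is certain if $s=s'$, and has probability $1/q$ if $s\ne s'$.

Also $\mathbb Q(a_t=\theta)\le1/q$. When the conclusions of Lemma 4.1 hold, every entry is retained. Let $G_t$ be the event that those conclusions hold, that $W(a_t,\theta)=W_t(i^*)$, and that $a_t\ne\theta$. A union bound gives
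$$\mathbb Q(G_t^c)\le\delta+(|\mathcal X|^2+1)/q\le2\delta.$$

**Step 3: Comparison with the real process.** On $G_t$, an element $\tau\in S$ satisfies $(\langle\tau\rangle,\langle\tau\rangle)\in W(a_t,\theta)$ exactly when $\tau<t$. So $\ell(a_t,\theta)=\ell_t$.

There is no element of $S$ in $[\ell_t+1,t-1]$, and hence $f(\ell_t+1)=f(t)$. If $\ell_t+1\in S$, then $\ell_t+1=t$ and $x_t(i^*)=\langle t\rangle$. In either case of its definition, therefore, $x(a_t,\theta)=x_t(i^*)$.

Thus on $G_t$, the real feedback conditioned on not revealing $\theta$ has exactly the ideal law. The total variation distance between the two feedback kernels in round $t$ has $\mathbb Q$-expectation at most $3\delta$. By Lemma D.2, the law of TS over $T$ rounds is within
$$(2T+1)\cdot3T\delta\le\varepsilon$$
of $\mathbb Q$. Under $\mathbb Q$ the rewards are exactly $1-f(t)$.

**Step 4: Informativeness.** Suppose $f$ vanishes outside $S$. Fix any $\nu$ and draw $a,\theta,\theta'$ independently from it. Let their polynomials be $\hat P,P,P'$.

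Define $O(a,\theta)=(\ell,P(\langle\ell+1\rangle))$ if $\ell=\ell(a,\theta)$ satisfies $\ell+1\in S$, and $O(a,\theta)=\ell$ otherwise. This is a deterministic function of $(a,\theta)$, and it can be read from feedback of the second form. The form of the feedback is independent of $(a,\theta)$. By Lemma D.1,
$$g(\nu)\ge\delta H(\theta)+(1-\delta)H\big(O(a,\theta)\mid a\big)\ge\delta\,\mathbb P(a\ne\theta)+(1-\delta)\pi,\tag{5}$$
where $\pi=\mathbb P\big(O(a,\theta)\ne O(a,\theta')\big)$.

Say that $a$ and $\theta$ *conflict* if $f(\ell+1)=1$. In that case $\ell+1\in S$, and the maximality of $\ell$ gives $P(\langle\ell+1\rangle)\ne\hat P(\langle\ell+1\rangle)$. Since $\ell(a,\theta)=\ell(\theta,a)$, the equalities
$$O(a,\theta')=O(a,\theta),\qquad O(\theta,\theta')=O(\theta,a)$$
cannot both hold: they would make $P'(\langle\ell+1\rangle)$ equal to both values. By exchangeability, each equality fails with probability $\pi$. So $\mathbb P(\text{conflict})\le2\pi$, and (5) gives
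$$r(\nu)=\delta\,\mathbb P(a\ne\theta)+(1-\delta)\,\mathbb P(\text{conflict})\le2g(\nu).\qquad∎$$

### C.4 Proof of Theorem 3.2

Set $\rho_{T+1}=\rho_T$. For $y\in[0,1)$ and $t\in[T]$, let $f_y(t)=\mathbf 1\{\rho_{t+1}>y\}$.

For part (a), let $S_y=\{t<T:f_y(t)\ne f_y(t+1)\}$. Then $\int_0^1|S_y|\,dy\le V(\rho)$.

For part (b), enlarge $S_y$ to contain $f_y^{-1}(1)$. Then $|S_y|\le2\sum_tf_y(t)$, so $\int_0^1|S_y|\,dy\le4\sum_{t\le T}\rho_t$.

Let $U=\lceil4/\varepsilon\rceil$. For each $u\in[U]$, choose $y_u\in[\frac{u-1}U,\frac uU)$ at which $|S_y|$ is at most its average over that interval. Then
$$\frac1U\sum_u|S_{y_u}|\le\int_0^1|S_y|\,dy,\qquad\Big|\frac1U\sum_uf_{y_u}(t)-\rho_{t+1}\Big|\le\frac1U.$$

Let $E_u$ be the environment of Proposition 4.2 for $f_{y_u}$, $S_{y_u}$ and accuracy $\varepsilon/2$. Its learning curve is within $\varepsilon/2$ of $f_{y_u}$. Form the union of the $E_u$ with equal weights and $\gamma=(1-1/U)(1-\rho_1)$. By Proposition B.1, its entropy is at most
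$$\log U+C\Big(1+\int_0^1|S_y|\,dy\Big)\log^4(T/\varepsilon),$$
and it is informative in part (b).

Whichever component is true, the first action lies in it with probability $1/U$. Hence $|r_1-(1-\gamma)|\le1/U$, which gives $|r_1-\rho_1|\le2/U$. For $1\le t<T$, Proposition B.1 shows that $r_{t+1}$ is within $1/U$ of the average of the round-$t$ regrets of the $E_u$. Therefore $|r_{t+1}-\rho_{t+1}|\le2/U+\varepsilon/2\le\varepsilon$. ∎

### C.5 Proof of Corollary 3.4

The upper bound follows from Proposition B.2 and $h\ge1$.

For the lower bound, let $E^{(t)}$ be the environment of Theorem 3.3 with $T=t-1$, $S=\{T\}$ and $\varepsilon=1/2$. Its entropy is at most $C_1\log^4t$ for an absolute constant $C_1$, and its regret in round $t-1$ is at least $1/2$. Let $E^{(0)}$ have one parameter and one action, with reward 1.

Form their union with $\gamma=0$, giving $E^{(t)}$ the weight
$$w=\min\Big\{\frac12,\frac h{4C_1\log^4t}\Big\}.$$
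By Proposition B.1, the union is informative and has entropy at most $\log2+h/4\le h$. It also satisfies $r_t\ge w(1-w)/2\ge w/4$.

For the last statement, let $t_k=2^{2^k}$ for $k\ge1$. Give $E^{(t_k)}$ the weight $w_k=\alpha k^{-2}16^{-k}$, and give the remaining weight to $E^{(0)}$. The entropy of this union is at most
$$H(w)+C_1\alpha\sum_kk^{-2},$$
which is at most 1 for small enough $\alpha>0$. As before, $r_{t_k}\ge w_k/4$. Finally, $w_k\log^5t_k\to\infty$. ∎

## D Auxiliary Lemmas

**Lemma D.1.** *If $Z,Z'$ are independent copies of a discrete random variable, then $H(Z)\ge\mathbb P(Z\ne Z')$.*

*Proof.* Sum the inequality $p\log(1/p)\ge p(1-p)$ over the atoms. ∎

The next lemma shows that posterior sampling amplifies an error in the feedback only linearly. It is in the spirit of the prior-sensitivity bound of Simchowitz et al. (2021).

**Lemma D.2.** *Consider a finite environment with $a^*(\theta)=\theta$, and let $\mathbb P$ be the law of $(\theta,a_1,z_1,\dots,a_T,z_T)$ under TS. Let $\mathbb Q$ have the same prior and history-dependent feedback kernels $K_t$, with each action drawn afresh from the $\mathbb Q$-posterior. If*
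$$\sum_{t\le T}\mathbb E_{\mathbb Q}\,\mathrm{TV}\big(K_t,K(\cdot\mid a_t,\theta)\big)\le\xi,$$
*then $\mathrm{TV}(\mathbb P,\mathbb Q)\le(2T+1)\xi$.*

*Proof.* We use a standard consequence of step-by-step coupling. The distance between two sequentially generated laws is at most the sum of the expected distances between their conditional kernels, with all expectations under either one of the laws.

Let $\pi_t(\cdot\mid h)$ be the $\mathbb Q$-posterior given the history $h$ before round $t$, defined arbitrarily on null histories. Let $\mathbb P'$ use the actions $\pi_t$ and the real kernel $K$. Then $\mathrm{TV}(\mathbb P',\mathbb Q)\le\xi$.

Action probabilities cancel in Bayes' rule, so the $\mathbb P'$-posterior is the posterior $p_t(\cdot\mid h)$ used by real TS. Writing marginals as subscripts,
$$\begin{aligned}
\mathbb E_{\mathbb P'}\mathrm{TV}(p_t,\pi_t)&=\mathrm{TV}(\mathbb P'_{h,\theta},\,\mathbb P'_h\otimes\pi_t)\\
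&\le\mathrm{TV}(\mathbb P'_{h,\theta},\mathbb Q_{h,\theta})+\mathrm{TV}(\mathbb Q_h\otimes\pi_t,\,\mathbb P'_h\otimes\pi_t)\le2\xi.
\end{aligned}$$
The laws $\mathbb P$ and $\mathbb P'$ differ only in their action kernels. Hence $\mathrm{TV}(\mathbb P,\mathbb P')\le2T\xi$, and the triangle inequality completes the proof. ∎
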